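# Makespan minimization with L-bit precision on any number of identical machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

A positive integer has $L$-bit precision if it equals $a\cdot 2^t$ for integers $a<2^L$ and $t\ge 0$. Orlin, Schulz and Sengupta showed that, for such data and fixed or logarithmic $L$, the knapsack problem and the makespan problem on a fixed number $m$ of identical machines are solvable in polynomial time. For fixed $L$, we remove the restriction on $m$. An optimal schedule for $n$ individually listed jobs can be found in time $O(n\log n)+n\,(m2^L)^{O(\min\{m,2^L\})}$. Under the Exponential Time Hypothesis, the exponent $2^L$ is optimal up to a constant factor.

The problem is W[1]-hard with parameter $L$. It becomes NP-complete for $L=2$ if the machines have individual capacities, and NP-hard for $L=12$ if the numbers of jobs and machines are encoded in binary. We also reduce the time for the knapsack problem with $L$-bit profits from $O(n^22^L)$ to $O(n\log n+n2^L\min\{n,2^L\})$.

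*MSC:* 68Q17; 68Q25; 90B35; 90C27

*Keywords:* Bin packing; Computational complexity; Knapsack problem; $L$-bit precision; Scheduling

## 1. Introduction

This paper grows out of the $L$-bit precision model of Orlin, Schulz and Sengupta [16]. In that model, input numbers are written as in floating-point arithmetic. Each has the form $a\cdot2^t$, with an integer *mantissa* $1\le a<2^L$ and an integer *exponent* $t\ge0$ that is stored in binary. (Zeros can be discarded in the problems considered here.) Precision is *fixed* if $L$ is a constant, and *logarithmic* if $L=O(\log n)$, where $n$ is the number of items or jobs. The model separates two possible sources of hardness: the accuracy of the data and their range.

Three NP-hard problems are shown in [16] to become tractable in this model. The knapsack problem with $L$-bit profits can be solved in $O(n^22^L)$ time [16, Theorem 2.6]. For minimizing the makespan on $m$ identical machines, the stated bound is $O(mn^{m-1}2^{(m-1)L})$ [16, Theorem 2.12], which is polynomial only if $m$ is fixed. Finally, 3-partition is polynomial under fixed precision [16, Theorem 2.15]. There the number of groups is unbounded, but the proof depends on there being only constantly many ways to fill a group. This fails when a machine may receive any number of jobs.

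To our knowledge, later work does not settle the makespan problem with fixed $L$ and arbitrary $m$. For $L=1$ the sizes divide one another, and a greedy algorithm is optimal [6]. The problem is fixed-parameter tractable in the largest processing time [15]. It is polynomial for a fixed number of distinct processing times [9], and even fixed-parameter tractable in that number [14]. However, an instance with $L=2$ may already have $n$ distinct processing times of exponential magnitude. The same obstacle applies to recent knapsack algorithms [4,12,17], whose running times are polynomial in the largest weight or profit. The lower bounds of [5,11] take the number of machines as the parameter, and they let the precision grow with the instance.

We count elementary operations on exponents, on sums of knapsack weights, and on integers of $O(L+\log n)$ bits. As in [16], an algorithm is *strongly polynomial* if this count is polynomial in $n$, whatever the exponents are. Jobs are listed one by one unless we say otherwise. The Exponential Time Hypothesis (ETH) asserts that, for some $\eta>0$, 3-SAT with $\nu$ variables cannot be solved in $O(2^{\eta\nu})$ time [10].

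### Main results

Our results are of two kinds.

1. We strengthen the knapsack and scheduling theorems of [16].

   (a) The makespan problem on $m$ identical machines with $L$-bit processing times can be solved in time
   $$O(n\log n)+n\,(m2^L)^{O(\min\{m,\,2^L\})}$$
   (Theorem 2.9). Under fixed precision this is strongly polynomial *with $m$ part of the input*, and bin packing is polynomial as well (Corollary 2.10). The bound is also polynomial for fixed $m$ and logarithmic $L$, and it is $O(n\log n)$ when both are fixed.

   (b) The knapsack problem with $L$-bit profits and arbitrary weights can be solved in $O(n\log n+n2^L\min\{n,2^L\})$ time (Theorem 2.3). This never exceeds the bound of [16], and it is $O(n\log n)$ instead of $O(n^2)$ under fixed precision.

2. We determine the limits of the scheduling result.

   (a) Under ETH, there is a $\delta>0$ such that, for every sufficiently large fixed $L$, the makespan problem has no $O(n^{\delta2^L})$ algorithm. The best possible degree of the polynomial is then $\Theta(2^L)$. The problem is also W[1]-hard with parameter $L$. See Theorem 3.5.

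   (b) If each machine has its own capacity, as in the recognition problem of [16, Section 2.2], and $m$ is part of the input, then feasibility is NP-complete for $L=2$. It is polynomial for $L=1$ (Theorem 3.1).

   (c) If $m$ and the job multiplicities are encoded in binary, the problem on identical machines is NP-hard for $L=12$ (Theorem 3.5).

Our algorithms use ideas from earlier work. The knapsack algorithm combines the pruning rule of [16] with the batch processing of items of equal profit [2,13], and adds an amortized bound on the table sizes. The scheduling algorithm merges two jobs whose mantissas have the same parity. Berndt, Deppert, Jansen and Rohwedder [3] used this device to compress the configuration program of an approximation scheme, where only $O(\log(1/\varepsilon))$ exponents occur. We use it to bound the information that passes from one exponent to the next, so that the number of exponents may be arbitrary.

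## 2. Algorithms under L-bit precision

In this section, we first treat the knapsack problem and then parallel machine scheduling. Both algorithms handle one exponent at a time. Throughout, $\Delta:=2^L$.

### 2.1. The knapsack problem

We are given profits $c_j=a_j2^{t_j}$, weights $w_j\ge0$, and a capacity $b\ge 0$. We seek a set $J$ of items that maximizes $c(J)$ subject to $w(J)\le b$.

Let $\tau_1>\dots>\tau_r$ be the distinct exponents, and let $I_k$ be the set of items with exponent $\tau_k$. Put $C_k:=c(I_k\cup\dots\cup I_r)$ and $C_{r+1}:=0$. We compute tables $F_k$ that map profits to weights; missing entries are infinite. We start with $F_0(0):=0$ and $s_0:=0$. In stage $k$ we compute
$$F'_k(v):=\min_{J\subseteq I_k}\{F_{k-1}(v-c(J))+w(J)\},\qquad s_k:=\max\{v:F'_k(v)\le b\},$$
and we let $F_k$ be the restriction of $F_k'$ to $[s_k-C_{k+1},s_k]$. Every finite entry records the profit and the weight of an actual subset of $I_1\cup\dots\cup I_k$.

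**Observation 2.1.** *The optimal profit is $s_r$.*

**Proof.** Let $J^*$ be optimal, and put $J_k:=J^*\cap(I_1\cup\dots\cup I_k)$. We show by induction that $F_k(c(J_k))\le w(J_k)$. The claim for $k-1$ gives $F'_k(c(J_k))\le w(J_k)\le b$, so $c(J_k)\le s_k$. Since $s_k$ is the profit of a feasible set, $s_k\le c(J^*)\le c(J_k)+C_{k+1}$. Hence the entry at $c(J_k)$ is retained. For $k=r$, the two inequalities give $s_r=c(J^*)$. □

The finite entries of $F'_k$ lie at multiples of $2^{\tau_k}$ in $[s_{k-1}-C_k,s_{k-1}+C_k]$. Stage $k$ therefore needs an array of length $2R_k+1$, where $R_k:=\lfloor C_k/2^{\tau_k}\rfloor\ge|I_k|$.

**Observation 2.2.** $\sum_k R_k<2n\Delta$.

**Proof.** Item $j$ contributes $a_j2^{t_j-\tau_k}$ to $C_k/2^{\tau_k}$ for each $k$ with $\tau_k\ge t_j$. These contributions sum to less than $2a_j$. □

We use the following known fact [2], which rests on matrix searching [1]. Given an array $F$ of length $\ell$, a positive integer $a$, and numbers $w_1\le\dots\le w_q$, the array $v\mapsto\min_{0\le i\le q}\{F(v-ia)+w_1+\dots+w_i\}$ on the same index range can be computed in $O(\ell+q)$ time.

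After one initial sort, stage $k$ consists of one such update for each distinct mantissa in $I_k$. There are at most $\min\{n,\Delta\}$ of these, and each takes $O(R_k)$ time. Storing the minimizers allows us to recover an optimal set.

The profits never have to be written out in full. In stage $k$ we store the entry for $v$ at index $(v-s_{k-1})/2^{\tau_k}$. The array bounds follow from the recursion $R_k=\sum_{j\in I_k}a_j+\lfloor R_{k+1}/2^{\tau_k-\tau_{k+1}}\rfloor$, where the last term is absent for $k=r$. All these numbers have $O(L+\log n)$ bits. We have proved the following.

**Theorem 2.3.** *The knapsack problem with $L$-bit profits and arbitrary non-negative weights can be solved in $O(n\log n+n2^L\min\{n,2^L\})$ time.*

### 2.2. Parallel machine scheduling

We now consider the following problem.

> Given $n$ jobs of sizes $p_j=a_j2^{t_j}$ and $m\le n$ identical machines, assign the jobs to the machines so that the largest load, called the makespan, is minimal.

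We begin with two elementary simplifications.

**Observation 2.4.** *If more than $m$ jobs have mantissa $a$ and exponent $t$, then replacing two of them by one job with mantissa $a$ and exponent $t+1$ does not change the set of attainable load vectors.*

**Proof.** In every schedule two of these jobs share a machine, and the jobs are interchangeable. □

We apply this rule exhaustively, for each mantissa in order of increasing exponent. Each application removes a job, so $O(n\log n)$ time suffices. Put $Q:=m\Delta^2$. The mantissas of the jobs with any one exponent now sum to less than $Q/2$. Therefore, for every $t$,
$$\sum_{j:\,t_j\le t}p_j<Q\,2^t. \tag{2.1}$$
Let $g:=\lceil\log_2Q\rceil$.

**Observation 2.5.** *Suppose that $t<t'$ are consecutive among the exponents that occur, and that $t'-t>g$. Lowering all exponents that are at least $t'$ by $t'-t-g$ does not change the set of optimal schedules.*

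**Proof.** Split the total size of a set of jobs into a low part, from exponents at most $t$, and a high part. By (2.1), the low part is less than $2^{t+g}$. Both before and after the change, the high part is a multiple of $2^{t+g}$. Thus two sets are compared first by their high parts and then by their low parts. The change scales all high parts by the same factor, so it preserves every comparison. □

We close all such gaps and shift the smallest exponent to zero. With $T:=g+\max_jt_j$, we then have $T\le ng$ and $\sum_jp_j<2^T$.

We formulate the problem as a shortest path problem in a network $G$ with layers $0,1,\dots,T$. A path chooses the bits of the makespan, starting with the least significant one. A node $\langle t,\gamma,Z\rangle$ of layer $t$ consists of a vector $\gamma\in\mathbb Z_{\ge0}^m$ of *carries* and a multiset $Z$ of numbers from $\{1,\dots,\Delta-1\}$, called the *pool*. An element $z\in Z$ stands for a *bundle*. This is a set of jobs of total size $z2^t$ that will share a machine yet to be chosen.

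The source is $\langle0,0,\emptyset\rangle$ and the sink is $\langle T,0,\emptyset\rangle$. For $t<T$, an arc from $\langle t,\gamma,Z\rangle$ to $\langle t+1,\gamma',Z'\rangle$ is any way of performing these steps.

1. Add the mantissas of the jobs with exponent $t$ to the pool.
2. Remove some elements from the pool and hand each to a machine. Let $\alpha_i$ be the sum of those handed to machine $i$.
3. Partition the rest of the pool into single even numbers and pairs of odd numbers. Replace each part by half its sum. The result is $Z'$.
4. Choose $\beta\in\{0,1\}$, and put $\gamma'_i:=\lceil(\gamma_i+\alpha_i-\beta)/2\rceil$ for all $i$.

The length of the arc is $\beta2^t$. The elements of $Z'$ again lie in $\{1,\dots,\Delta-1\}$, and $\gamma'\ge0$.

**Lemma 2.6.** *A source–sink path of length $b$ in $G$ yields a schedule of makespan at most $b$.*

**Proof.** Perform the steps on actual bundles. Each job enters as a bundle of its own, Step 2 assigns bundles to machines, and Step 3 unites the two bundles of each pair. On reaching layer $t$, let $\lambda_i$ be the load assigned to machine $i$, and let $\rho$ be the length of the path so far. We claim that
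$$\gamma_i=\lceil(\lambda_i-\rho)/2^t\rceil. \tag{2.2}$$
This holds at the source. An arc increases $\lambda_i-\rho$ by $(\alpha_i-\beta)2^t$, so (2.2) is preserved by the identity $\lceil\lceil x\rceil/2\rceil=\lceil x/2\rceil$. At the sink the pool is empty, so all jobs are assigned, and (2.2) gives $\lambda_i\le b$. □

The network $G$ is too large to search, but either of two subnetworks suffices. Let $G_1$ consist of the arcs in which Step 2 empties the pool. Let $G_2$ consist of the arcs in which each machine receives at most one element.

**Lemma 2.7.** *If a schedule has makespan at most $b$, for an integer $b<2^T$, then both $G_1$ and $G_2$ contain a source–sink path of length $b$.*

**Proof.** In layer $t$, let $\beta$ be bit $t$ of $b$. In $G_1$, hand each job to its machine in the given schedule.

In $G_2$, we maintain that the jobs of each bundle belong to one machine of the given schedule. After Step 1, consider the bundles that belong to machine $i$. Keep the even ones single, and pair the odd ones. If an odd one is left over, hand it to machine $i$. A bundle still in the pool in layer $T$ would have size at least $2^T>b$, so the final pool is empty.

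In both cases each machine ends with its load $\lambda_i$ in the given schedule. Since $-2^T<\lambda_i-b\le0$, all final carries are zero by (2.2). □

Permuting the machines is an automorphism of $G_2$ that fixes the source and the sink. We may therefore identify nodes of $G_2$ whose carry vectors differ by a permutation. Every source–sink path of the resulting network lifts to one of the same length in $G_2$.

**Lemma 2.8.** *The nodes reachable from the source, and their successors for each value of $\beta$, can be generated in time $Q^{O(m)}$ per layer for $G_1$. After the identification, they can be generated in time $Q^{O(\Delta)}$ per layer for $G_2$.*

**Proof.** In $G_1$ the pool is empty at every reachable node, and $\gamma_i\le Q$ by (2.1) and (2.2). A layer thus has at most $(Q+1)^m$ reachable nodes. We find the attainable vectors $\alpha\in\{0,\dots,Q\}^m$ by adding the at most $m\Delta$ jobs of exponent $t$ one at a time.

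In $G_2$ we have $\alpha_i\le\Delta-1$, and so $\gamma_i\le\Delta-1$ by induction. By (2.1), the pool has fewer than $Q$ elements, even after Step 1. A node is specified by the number of machines with each carry and the number of pool elements of each value. These are at most $2\Delta$ counters with values in $\{0,\dots,Q\}$.

To find the successors of a node, fix $\beta$ and perform Steps 2–4 in single moves. A move does one of the following:

- it gives at most one old pool element to an untreated machine and updates its carry;
- it turns one even element, or two odd elements, of the old pool into an element of the new pool.

An intermediate state counts the untreated machines, the treated machines, the old pool and the new pool, each by value. There are at most $(Q+1)^{4\Delta}$ such states, with $O(\Delta^2)$ moves each. A graph search finds the reachable states in which all machines are treated and the old pool is empty. These are exactly the successors, and the search supplies a realizing arc for each. □

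By Lemmas 2.6 and 2.7, a shortest path in either subnetwork gives an optimal schedule. We use $G_1$ if $m\le\Delta$, and $G_2$ otherwise.

Distances may have $T$ bits, but only their order within a layer matters. All distances in layer $t$ are less than $2^t$. Candidate paths into layer $t+1$ are therefore compared first by $\beta$ and then by the distance of their node in layer $t$. It suffices to store the rank of each distance within its layer, giving equal distances equal ranks. As $T\le ng$, we obtain our main algorithmic result.

**Theorem 2.9.** *A schedule of minimum makespan for $n$ jobs with $L$-bit processing times on $m$ identical machines can be found in time*
$$O(n\log n)+n\,(m2^L)^{O(\min\{m,\,2^L\})}.$$
*This is strongly polynomial if $L$ is fixed and $m$ is arbitrary, and also if $m$ is fixed and $L$ is logarithmic.*

The next corollary removes, for fixed precision, the assumption in [16, Corollary 2.13] that the number of parts is constant.

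**Corollary 2.10.** *Under fixed precision, bin packing can be solved in polynomial time. So can the problem of partitioning $n$ numbers into $k$ parts of equal sum, with $k$ part of the input.*

**Proof.** For bin packing, find the least $m\le n$ for which the loads of an optimal schedule do not exceed the bin capacity. For the partition problem, test whether an optimal schedule on $k$ machines has equal loads. Sums drawn from $n+1$ numbers of $L$-bit precision can be compared after closing gaps as in Observation 2.5, with $g=L+\lceil\log_2(n+1)\rceil$. If the capacity is given in binary instead, we may assume that no item exceeds it, and ordinary arithmetic suffices. □

## 3. Lower bounds

In this section, we first show that Theorem 2.9 does not extend to individual capacities unless P = NP. We then prove the lower bound for identical machines. That proof passes from formulas to register programs, from programs to a rewriting game, and from the game to scheduling. We present these reductions in reverse order.

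### 3.1. Machines with individual capacities

Suppose that machine $i$ has a capacity $b_i$, given in binary, and that we ask for a schedule respecting all capacities.

For $L=1$, place the jobs in non-increasing order of size wherever they fit (cf. [6]). If a job of size $2^t$ fits nowhere, every machine $i$ already has load $2^t\lfloor b_i/2^t\rfloor$. This is the most it can take from jobs of size at least $2^t$, so no schedule exists. A second bit makes the problem hard.

**Theorem 3.1.** *With individual capacities and $m$ part of the input, feasibility can be decided in polynomial time for $L=1$ and is NP-complete for $L=2$.*

**Proof.** Only hardness remains to be shown. We reduce from exact cover by 3-sets [8]. We are given triples $A_1,\dots,A_m\subseteq\{0,\dots,U-1\}$, where $U=3k\ge3$, and we ask whether $k$ of them cover all elements. Let $\chi_{i,e}$ be 1 if $e\in A_i$ and 0 otherwise, and put $d_e:=\sum_i\chi_{i,e}$. We may assume that $d_e\ge1$ for every element $e$, and hence that $m\ge k$. Put
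$$Y_i:=3\sum_{e\in A_i}4^e,\qquad M:=\sum_{e=0}^{U-1}4^e,\qquad b_i:=3Y_i+4^U=3(Y_i+M)+1.$$
There are $m$ *special* jobs: $k$ of size 1 and $m-k$ of size $4^U$. In addition, there are $n_e$ jobs of size $3\cdot4^e$, where
$$n_0:=3d_0+k-4,\qquad n_e:=3d_e+k-3\quad(0<e<U),\qquad n_U:=1.$$
All sizes have 2-bit precision. Since $\sum_en_e4^e=\sum_iY_i+kM$, the total size is $\sum_ib_i$. Every machine must therefore be filled exactly.

Each capacity is 1 modulo 3, so each machine needs a special job, and hence receives exactly one. Let $S$ be the set of the $k$ machines that receive a job of size 1. The space left on machine $i$ is $3X_i$, where $X_i=Y_i$ for $i\notin S$, and
$$X_i=Y_i+M=\sum_{e=0}^{U-1}(1-\chi_{i,e}+\chi_{i,e-1})4^e+\chi_{i,U-1}4^U\qquad\text{for }i\in S.$$
The last expression is the base-4 expansion of $X_i$. Let $\mu_e:=\sum_{i\in S}\chi_{i,e}$, so that $\mu_{-1}=0$. The base-4 digits of $X_1,\dots,X_m$ in position $e$ sum to
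$$D_e=3d_e+k-4\mu_e+\mu_{e-1}\quad(e<U),\qquad D_U=\mu_{U-1}.$$

If $S$ is a cover, then $\mu_e=1$ for every element, and so $D_e=n_e$ for all $e$. The base-4 expansions then describe a feasible schedule.

Conversely, consider a feasible schedule and an element $e$. The non-special jobs of size at least $3\cdot4^{e+1}$ occupy at most $3\cdot4^{e+1}\lfloor X_i/4^{e+1}\rfloor$ on machine $i$. Summing over the machines gives
$$0\le\sum_{j=e+1}^{U}(D_j-n_j)4^{j-e-1}=\mu_e-1.$$
The sum telescopes because $D_j-n_j=(\mu_{j-1}-1)-4(\mu_j-1)$ for $0<j<U$, and $D_U-n_U=\mu_{U-1}-1$. Hence $S$ is a cover. □

### 3.2. A rewriting game

With identical machines, the capacities cannot distinguish one machine from another. We store information in the carries instead.

A *rewriting game* has $m$ rows. Each row holds a 0/1-string indexed by the columns $0,\dots,h-1$, where $h\ge1$, and the initial strings are given. The game has $R$ rounds. Round $r$ specifies a set $W_r$ of one or two columns and a multiset of $m$ *cards* $u\to u'$, with $u,u'\in\{0,1\}^{W_r}$.

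To play the round, one deals one card to each row so that the row agrees on $W_r$ with the left side of its card. These entries are then overwritten by the right side. The game is *winnable* if all rounds can be played in order.

The number of ones in column $j$ after round $r$ does not depend on how the cards are dealt. It equals $\omega_{r,j}$, defined as follows. The initial strings determine $\omega_{0,j}$. If $j\notin W_r$, then $\omega_{r,j}:=\omega_{r-1,j}$. Otherwise, $\omega_{r,j}$ is the number of cards of round $r$ with $u'_j=1$.

**Lemma 3.2.** *From a rewriting game one can construct a bound $b$ and $O(mh(R+h))$ jobs of $(h+4)$-bit precision such that the game is winnable if and only if the jobs have a schedule of makespan at most $b$ on $m$ identical machines. All sizes and $b$ have $O(h(R+h))$ bits. The construction takes polynomial time if equal rows, cards and jobs are represented by binary multiplicities.*

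**Proof.** First append $h$ rounds, each of which sets one column to zero. Since the column counts are known, their cards can be chosen so that they are always playable. We again write $R$ for the number of rounds.

Put $H:=h+3$, $T:=(R+1)H$ and $b:=2^T-1$. For $0\le r\le R$, *block* $r$ consists of a marker in bit position $rH$, two check positions $rH+1$ and $rH+2$, and a position $rH+3+j$ for each column $j$.

For a string $\sigma$ on any set of columns, write $[\sigma]:=\sum_j\sigma_j2^j$. For $u\in\{0,1\}^{W_r}$, let $\langle u\rangle\in\{0,1,2,3\}$ be its first entry plus twice its second entry, if there is one. There are three kinds of jobs.

- Each row, with initial string $\sigma$, gives a *start job* of size $2^H-1+8[\sigma]$.
- Each card $u\to u'$ of round $r$ gives a *card job* of size $(2^H-1-2\langle u\rangle+8[u'])\,2^{rH}$.
- Each round $r$ and column $j$ give $\omega_{r-1,j}$ *shift jobs* of size $2^{t'}-2^{t}$, where $t=(r-1)H+3+j$. Here $t'=rH+3+j$ if $j\notin W_r$. If $j$ is the first or second column of $W_r$, then $t'=rH+1$ or $t'=rH+2$, respectively.

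The exponents of these jobs are $0$, $rH$ and $t$, respectively. All mantissas are odd, positive, and less than $2^{H+1}=2^{h+4}$. No job has a check position as its exponent.

We add jobs to a machine in order of increasing exponent, and we call one plus its current load its *content*. A row with string $\sigma$ after round $r$ will be represented by the content
$$V_r(\sigma):=2^{(r+1)H}+8[\sigma]\,2^{rH}.$$
A start job alone gives content $V_0(\sigma)$.

Suppose that a machine has content $V_{r-1}(\sigma)$ and receives one shift job of round $r$ for each $j$ with $\sigma_j=1$. Each of these moves a one from block $r-1$ to block $r$. The content becomes $2^{rH}(1+2\langle v\rangle+8[\sigma^-])$, where $v$ and $\sigma^-$ are the restrictions of $\sigma$ to $W_r$ and to the other columns. Adding the job of a card $u\to u'$ then gives
$$V_r(\sigma')+2^{rH+1}(\langle v\rangle-\langle u\rangle), \tag{3.1}$$
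where $\sigma'$ is $\sigma$ overwritten by $u'$.

A winning play therefore assigns all jobs so that each machine ends with content $V_R(0)=2^T$, that is, with load $b$. In particular, if the total size of the jobs is not $mb$, the game is not winnable, and we output a trivial no-instance instead.

Now suppose that the total size is $mb$ and that some schedule has makespan at most $b$. Then every machine ends with content $2^T$. Hence, for $t\le T$, once all jobs of exponent less than $t$ have been added, every content is divisible by $2^t$. A machine whose content then has a one in position $t$ must receive a job of exponent $t$. This gives the following rule.

> If the number of such machines equals the number of jobs of exponent $t$, then each of them receives exactly one of these jobs, and the other machines receive none.

For $t=0$, the rule gives each machine one start job. This identifies the machines with the rows.

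Suppose inductively that rounds $1,\dots,r-1$ have been played, and that each machine has content $V_{r-1}(\sigma)$ for the current string $\sigma$ of its row. Consider the exponents $t=(r-1)H+3+j$ for $j=0,\dots,h-1$ in turn. When $t$ is reached, bit $t$ of the content is $\sigma_j$. It equals one on exactly $\omega_{r-1,j}$ machines, so the rule places the shift jobs as described above.

Next, all $m$ contents have a one in position $rH$. Each machine therefore receives exactly one card job of round $r$, and its content becomes (3.1). All remaining jobs have exponent at least $rH+3$, so (3.1) is divisible by $2^{rH+3}$. Thus $\langle v\rangle\equiv\langle u\rangle\pmod4$, which means that $v=u$.

The cards of round $r$ have therefore been dealt legally, and the new content is $V_r(\sigma')$. By induction, the game is winnable. □

The precision exceeds the number of columns only by an additive constant. This is what will give a lower bound of the right order in the exponent.

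### 3.3. Register programs

A *register program* has $K$ registers $x_1,\dots,x_K$ with values in $\{0,\dots,N\}$, where $N\ge1$. All are initially zero. The program is a sequence of instructions of two kinds.

- A *guess* gives one specified register an arbitrary value.
- A *test* requires that $\sum_{i\in I^+}x_i-\sum_{i\in I^-}x_i=\beta$. Here $I^+$ and $I^-$ are disjoint, $I^+\neq\emptyset$, and $\beta\in\{0,1\}$.

The program *accepts* if the guesses can be made so that all tests hold.

**Lemma 3.3.** *A register program with $P$ instructions can be converted into a rewriting game with $m=2KN$ rows, $h=\lceil\log_2K\rceil+4$ columns and $O(PKh)$ rounds that is winnable if and only if the program accepts. With binary multiplicities, this takes time polynomial in $P$, $K$ and $\log N$.*

**Proof.** Each register $i$ has two groups $(i,+)$ and $(i,-)$ of $N$ rows each. The first $\lceil\log_2K\rceil+1$ columns hold a label that identifies the group and never changes. The other three columns are called $e$, $f$ and $s$.

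Between instructions, $s=1$ in exactly $x_i$ rows of group $(i,+)$ and in exactly $N-x_i$ rows of group $(i,-)$. Column $s$ then contains $KN$ ones. Initially, $e=f=0$ everywhere, and $s=1$ exactly in the groups $(i,-)$.

*Flagging.* Suppose that the entries in the columns of a round are known functions of the group, and that we want to apply a fixed map to these entries in every row. The necessary cards can be counted in advance. The round is then always playable and has a unique outcome.

With such rounds we can *flag* any given collection of groups, that is, arrange that $f=1$ exactly in their rows. First set $f:=0$. Then, for each group in the collection:

1. Set $e:=1$.
2. For each label column in turn, set $e:=0$ in the rows that differ there from the label of that group.
3. Set $f:=f\vee e$.

This takes $O(Kh)$ rounds, each on at most two columns. The rounds described below do not alter $e$ or $f$, so these columns always remain known functions of the group.

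*Tests.* Flag the groups $(i,+)$ with $i\in I^+$ and the groups $(i,-)$ with $i\in I^-$. They contain $F:=(|I^+|+|I^-|)N\le KN$ rows. The test holds if and only if exactly $B:=\beta+|I^-|N$ of these rows have $s=1$.

Add a round on $(f,s)$ with cards $u\to u$, where $u=(1,1),(1,0),(0,1),(0,0)$ has multiplicity
$$B,\qquad F-B,\qquad KN-B,\qquad KN-F+B,$$
respectively. These numbers are non-negative and sum to $m$. The round is playable exactly when the test holds, and it changes nothing.

*Guesses.* To guess $x_i$, flag $(i,+)$ and $(i,-)$. Exactly half of the flagged rows have $s=1$, and the same is true of the other rows. We add two rounds on $(f,s)$, both of which leave the unflagged rows unchanged.

In the first round, the flagged rows receive $N$ cards $(1,1)\to(1,0)$ and $N$ cards $(1,0)\to(1,0)$. In the second, they receive $N$ cards $(1,0)\to(1,1)$ and $N$ cards $(1,0)\to(1,0)$. The possible outcomes are precisely the placements of $N$ ones in the two groups. Each placement represents a value $x_i\in\{0,\dots,N\}$, and every value is attained. □

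It remains to evaluate a formula with few registers. Let $|\varphi|$ denote the length of a formula $\varphi$.

**Lemma 3.4.** *Let $k,\ell\ge1$, and let $\varphi$ be a formula in conjunctive normal form with at most $k\ell$ variables. In polynomial time one can construct a register program with $K=k+8$, $N=2^\ell$ and $O(k+\ell|\varphi|)$ instructions that accepts if and only if $\varphi$ is satisfiable.*

**Proof.** The program first guesses $x_1,\dots,x_k$ and never changes them again. Their bits in positions $0,\dots,\ell-1$ are the truth values of the variables. The other eight registers are called $q,q',q'',z,\bar z,y,y',y''$. Copying a register, or setting it to zero, takes one guess and one test.

To read bit $j$ of $x_i$, set $q:=x_i$ and repeat the following $j+1$ times. Guess $q',q'',z,\bar z$, test that
$$z+\bar z=1,\qquad q'-q''=0,\qquad q-q'-q''-z=0,$$
and set $q:=q'$. Each repetition can succeed in exactly one way, namely by dividing $q$ by two with remainder $z$. At the end, $z$ is the desired bit and $\bar z$ is its complement.

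To check a clause, set $y:=0$. For each of its literals, read the variable, and let $z^*$ be the register among $z,\bar z$ that holds the value of the literal. Guess $y'$ and $y''$, test that $y'+y''-y-z^*=0$, and set $y:=y'$. After the last literal, test that $y=1$.

If all literals are false, $y$ stays zero and the final test fails. Otherwise, the choices $y'=\max\{y,z^*\}$ and $y''=\min\{y,z^*\}$ pass all tests. The program checks the clauses one after another. □

We now compose Lemmas 3.2–3.4. A formula $\varphi$ with at most $k\ell$ variables becomes an equivalent scheduling instance with
$$L=\lceil\log_2(k+8)\rceil+8,\qquad m=2(k+8)2^\ell,\qquad n\le 2^\ell\,(k+\ell+|\varphi|)^{O(1)}. \tag{3.2}$$
With binary multiplicities, the construction takes time polynomial in $k+\ell+|\varphi|$. Listing the jobs one by one takes $2^\ell$ times such a polynomial. Three choices of $k$ give the three parts of our lower bound.

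**Theorem 3.5.** *Consider the problem of deciding whether $n$ jobs with $L$-bit processing times have a schedule of makespan at most $b$ on $m$ identical machines, where $m$ and $b$ are part of the input.*

(a) *Under ETH, there are constants $\delta>0$ and $L_0$ such that, for every fixed $L\ge L_0$, the problem cannot be solved in $O(n^{\delta2^L})$ time.*

(b) *The problem is W[1]-hard with parameter $L$.*

(c) *If $m$ and the job multiplicities are encoded in binary, the problem is NP-hard for $L=12$.*

**Proof.** (a) Let $\eta$ be the constant in ETH. Put $\delta:=\eta/1024$, and choose $L_0\ge12$ with $2^{9-L_0}\le\eta/2$. Fix $L\ge L_0$, and let $k:=2^{L-8}-8\ge2^{L-9}$.

Given a 3-SAT formula with $\nu$ variables and no repeated clauses, take $\ell:=\lceil\nu/k\rceil$. By (3.2), the resulting instance has $L$-bit precision. The number of jobs and the construction time are at most $2^{\nu/k}\nu^{O(1)}\le2^{\eta\nu/2}\nu^{O(1)}$, and all numbers have $\nu^{O(1)}$ bits. Since $2^L/k\le512$ and $L$ is fixed,
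$$n^{\delta2^L}\le2^{512\delta\nu}\nu^{O(1)}=2^{\eta\nu/2}\nu^{O(1)}.$$
An algorithm with this running time would contradict ETH.

(b) We reduce from finding a clique of size $k\ge2$, which is W[1]-hard with parameter $k$ [7]. Add isolated vertices until the number of vertices is a power of two, say $2^\ell$. Use $k$ groups of $\ell$ variables, each group encoding one vertex. For every two groups and every ordered pair $(v,v')$ of equal or non-adjacent vertices, add a clause of $2\ell$ literals that forbids the groups to encode $v$ and $v'$.

The formula is satisfiable exactly when a $k$-clique exists. By (3.2), the scheduling instance is constructed in polynomial time, and $L$ depends only on $k$.

(c) For a 3-SAT formula with $\nu$ variables, take $k=1$ and $\ell=\nu$. Then (3.2) gives $L=12$, and the construction with binary multiplicities takes polynomial time. □

## 4. Concluding remarks

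Under fixed precision, makespan minimization on identical machines is polynomial for any number of machines. Theorem 2.9 gives running time $n^{O(2^L)}$ for each fixed $L$, and Theorem 3.5 shows that this order of the exponent is necessary under ETH.

The other term of $\min\{m,2^L\}$ is needed as well. For $m\le2^L$, Theorem 2.9 gives time $O(n\log n)+n\,2^{O(mL)}$. Every positive integer below $2^L$ has $L$-bit precision, and under ETH, packing into $m$ bins of capacity $B$ cannot be done in time $2^{o(n)}B^{o(m)}$ [5, Theorem 1.1]. We have not optimized the constants in our exponents, so the bound stated in [16] can be the smaller one when $m$ is small and $L$ is large.

For individual capacities, the transition from easy to hard occurs between one and two bits. For identical machines with binary multiplicities, our reduction needs twelve bits, and we do not know the least precision at which that problem becomes NP-hard.

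## References

[1] A. Aggarwal, M. Klawe, S. Moran, P. Shor, R. Wilber, Geometric applications of a matrix-searching algorithm, Algorithmica 2 (1987) 195–208.

[2] K. Axiotis, C. Tzamos, Capacitated dynamic programming: Faster knapsack and graph algorithms, in: Proceedings of ICALP, 2019.

[3] S. Berndt, M. Deppert, K. Jansen, L. Rohwedder, Load balancing: The long road from theory to practice, arXiv:2107.13638, 2021.

[4] K. Bringmann, Knapsack with small items in near-quadratic time, in: Proceedings of STOC, 2024.

[5] K. Bringmann, A. Dürr, K. Węgrzycki, Tight (S)ETH-based lower bounds for pseudopolynomial algorithms for bin packing and multi-machine scheduling, arXiv:2603.12999, 2026.

[6] E. Coffman Jr., M. Garey, D. Johnson, Bin packing with divisible item sizes, Journal of Complexity 3 (1987) 406–428.

[7] R. Downey, M. Fellows, Fixed-parameter tractability and completeness II: On completeness for W[1], Theoretical Computer Science 141 (1995) 109–131.

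[8] M. Garey, D. Johnson, Computers and Intractability: A Guide to the Theory of NP-Completeness, W.H. Freeman, 1979.

[9] M. Goemans, T. Rothvoss, Polynomiality for bin packing with a constant number of item types, Journal of the ACM 67 (2020).

[10] R. Impagliazzo, R. Paturi, On the complexity of k-SAT, Journal of Computer and System Sciences 62 (2001) 367–375.

[11] K. Jansen, S. Kratsch, D. Marx, I. Schlotter, Bin packing with fixed number of bins revisited, Journal of Computer and System Sciences 79 (2013) 39–49.

[12] C. Jin, 0-1 knapsack in nearly quadratic time, in: Proceedings of STOC, 2024.

[13] H. Kellerer, U. Pferschy, Improved dynamic programming in connection with an FPTAS for the knapsack problem, Journal of Combinatorial Optimization 8 (2004) 5–11.

[14] T. Koana, S. Kumabe, High-multiplicity bin packing is FPT, arXiv:2609.16923, 2026.

[15] M. Mnich, A. Wiese, Scheduling and fixed-parameter tractability, Mathematical Programming 154 (2015) 533–562.

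[16] J. Orlin, A. Schulz, S. Sengupta, ε-optimization schemes and L-bit precision: Alternative perspectives for solving combinatorial optimization problems, Discrete Optimization 5 (2008) 550–561.

[17] H. Zhou, Bounded knapsack in truly subquadratic time, arXiv:2611.15792, 2026.
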